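# Ranking with an Unknown Query Budget: Successive Refinement of Permutations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether one adaptive sequence of arbitrary yes/no questions about a ranking of $n$ items can be optimal, up to $o(n)$ questions, for several worst-case distortions at once. For the Kendall $\tau$-metric, we show that a single sequence is optimal for all distortions $D$ with $D/n\to\infty$. This fails for two distortions linear in $n$ whose ratio lies in $(1,(1+\sqrt5)/2]$. For the Chebyshev metric, no sequence is optimal for both $\delta_1n$ and $\delta_2n$ when $0<\delta_2<\delta_1<1$. For two sublinear Chebyshev distortions that tend to infinity with a finite limiting ratio, we determine all achievable pairs of rates. Both rates can be optimal exactly when the ratio is an integer. Any fixed number of such distortions can be served with a loss below $0.279$ bits per item.

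## I. Introduction

An algorithm that ranks items from incomplete information often does not know how much information it will receive. It may be interrupted, or it may have to report a rough ranking now and a better one later. Farnoud, Schwartz, and Bruck [1] measure such algorithms against the rate-distortion function of the space of permutations: the possible outputs after $nR$ queries form a covering code of rate at most $R$. This benchmark allows a different code for each budget. The outputs of a single algorithm are more constrained, since later answers can only subdivide the sets left by earlier ones. It is therefore natural to ask whether the benchmark can be met at several budgets simultaneously.

For memoryless sources with additive distortion, this is the successive refinement problem of Koshelev [2] and Equitz and Cover [3]. Rimoldi [4] found the rate region, and Lastras and Berger [5] bounded the loss under squared error. These theorems do not apply to permutations. Work on permutations includes the rate-distortion bounds of [1] and [6], the covering codes of [7], and the ball estimates of [8]. To our knowledge, it treats one distortion at a time.

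We study successive refinement under worst-case distortion for the two metrics of [1], and find that they behave very differently. For the Kendall $\tau$-metric, one strategy is within $O(n^2/D+n^{5/6}\log n)$ questions of optimal for every $D\ge 2n$. It is thus asymptotically optimal throughout the medium and large distortion regimes. In the small distortion regime we give a necessary and sufficient condition for two distortions to be compatible. It implies a linear loss when their ratio exceeds $1$ and is at most the golden ratio.

For the Chebyshev metric, two distortions $\delta_1n$ and $\delta_2n$ with $0<\delta_2<\delta_1<1$ always force a linear loss. For sublinear distortions that tend to infinity with a finite limiting ratio, we find the two-stage rate region in closed form. With any fixed number of such distortions, a loss of $0.279$ bits per item suffices, and a loss of $0.021$ is sometimes necessary. We do not determine the best constant between these two.

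Our strategies use arbitrary yes/no questions and are not claimed to be efficient. The impossibility results apply in particular to pairwise comparisons.

Section II fixes notation, and Section III proves a covering lemma for both metrics. Section IV treats the Kendall $\tau$-metric and Section V the Chebyshev metric.

## II. Preliminaries and Definitions

Let $\mathbb S_n$ be the set of permutations of $[n]=\{1,\dots,n\}$, with $n\ge2$. The Kendall distance $d_K(\pi,\sigma)$ is the number of inversions of $\sigma^{-1}\pi$. The Chebyshev distance is $d_C(\pi,\sigma)=\max_i|\pi(i)-\sigma(i)|$. Left translations preserve $d_K$ and right translations preserve $d_C$. We write $d$ for either metric and $B(D)$ for the size of a ball of radius $D$.

We write $\lg$ for $\log_2$. Entropy $H$ and divergence $\mathrm{KL}$ are in bits, and
$$\mathrm{kl}(s\|t)=s\lg\frac st+(1-s)\lg\frac{1-s}{1-t}.$$

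As in [1], $\hat M(D)$ is the least size of a code with worst-case distortion $D$, and $\hat R(D)=\frac1n\lg\hat M(D)$. The least size for average distortion $D$ under the uniform law is $\bar M(D)\le\hat M(D)$.

An *$r$-stage code* with distortions $D_1,\dots,D_r$ is a rooted tree of depth $r$ with the following properties.

- Each node at depth $j-1$ has $N_j$ children, and each node other than the root is labelled by a permutation.
- For every $\pi\in\mathbb S_n$, some path from the root has labels $\sigma_1,\dots,\sigma_r$ with $d(\pi,\sigma_j)\le D_j$ for all $j$.

We fix one such path for each $\pi$. The *sizes* of the code are $M_j=N_1\cdots N_j$. Asking for the path reveals $\sigma_j$ after at most $\lg M_j+j$ questions. Conversely, a strategy that guarantees distortion $D_j$ after $t_j$ questions gives a code with $M_j=2^{t_j}$.

Given sequences $D_j=D_j(n)$, a *loss vector* $(L_1,\dots,L_r)$ is *achievable* if there are codes with distortions $(1+o(1))D_j$ and
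$$\tfrac1n\lg M_j\le\hat R(D_j)+L_j+o(1)\qquad\text{for all }j.$$
The distortions are *refinable* if the zero vector is achievable. By a diagonal argument, it suffices to construct codes with each $o(1)$ replaced by an arbitrarily small constant.

We use the following known results. By [1, Theorem 4],
$$\frac{n!}{B(D)}\le\hat M(D)\le\frac{n!}{B(D)}\bigl(1+\ln B(D)\bigr).\tag{1}$$
By [1, Section IV-B], for fixed $\delta>0$ and $D=\delta n+O(1)$,
$$\lg\hat M_K(D)=\lg n!-n\lg\frac{(1+\delta)^{1+\delta}}{\delta^\delta}+o(n).\tag{2}$$
Brégman's theorem [9] bounds the permanent of a binary matrix with at most $k_i$ ones in row $i$ by $\prod_i(k_i!)^{1/k_i}$. The van der Waerden bound [10] states that an $n\times n$ doubly stochastic matrix has permanent at least $n!/n^n$. Kløve's bound, quoted in [1, Section V], is $B_C(D)\ge(2D+1)^n2^{-2D}n!/n^n$ for $D\le(n-1)/2$. Together with (1) and Brégman's theorem, it gives
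$$\hat R_C(D)=\lg\frac n{2D}+o(1)\qquad\text{if }D\to\infty\text{ and }D=o(n).\tag{3}$$

## III. Non-asymptotic Bounds

All our codes come from one lemma. It uses the superposition coding of [2], [3] to cover a fraction of $\mathbb S_n$, and random translates to cover the rest.

**Lemma 1.** *Let $X,Y_1,\dots,Y_r$ be jointly distributed. Let $\pi$ be a function of $X$ that is uniform on $\mathbb S_n$, and let $\sigma_j\in\mathbb S_n$ be a function of $Y_j$. Suppose that the law of $X$ given $Y_1,\dots,Y_j$ has density $p_j$ with respect to the law of $X$, and put $p_0=1$. Let $N_j$ be positive integers such that the event*
$$G=\{d(\pi,\sigma_j)\le D_j\text{ and }p_j\le N_jp_{j-1}\text{ for all }j\}$$
*has probability at least $1/2$. Then there is an $r$-stage code with distortions $D_j$ and sizes*
$$M_j=\lceil2^{r+1}\ln n!\rceil\,N_1\cdots N_j.$$

*Proof.* Grow a random tree as follows. A node with history $y_{<j}$ receives $N_j$ children, drawn independently from $P(dy_j\mid y_{<j})$. Put $h_j=P(G\mid x,y_{\le j})$. This vanishes when $p_j>N_jp_{j-1}$, so Bayes' rule gives
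$$h_{j-1}=\int h_j\,\frac{p_j}{p_{j-1}}\,P(dy_j\mid y_{<j})\le N_j\int h_j\,P(dy_j\mid y_{<j}).$$

Fix $x$. We claim that a node with history $y_{\le j}$ extends to a full path satisfying $G$ with probability at least $2^{j-r}h_j$. This is clear for $j=r$. If it holds for $j$, then each child of a node at depth $j-1$ succeeds with probability at least $t/N_j$, where $t=2^{j-r}h_{j-1}\le1$. Some child therefore succeeds with probability at least $1-e^{-t}\ge t/2$, which proves the claim.

Taking $j=0$ and averaging over $x$, we obtain a tree that serves at least a fraction $2^{-r-1}$ of $\mathbb S_n$. Take $K=\lceil2^{r+1}\ln n!\rceil$ independent uniform translates of it. The expected number of permutations served by none is at most $n!(1-2^{-r-1})^K<1$. Choose translates that serve every permutation and identify their roots. ∎

## IV. The Kendall $\tau$-Metric

We first relate near-optimal codes to the Mallows distribution. We then treat small distortions, followed by medium and large distortions together.

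### A. Non-asymptotic Results

For $0<q<1$, the Mallows distribution is
$$\mu_{n,q}(\pi)=\frac{q^{d_K(\pi,\mathrm{Id})}}{[n]_q!},\qquad[n]_q!=\prod_{i=1}^n\frac{1-q^i}{1-q}.$$
Under this law, the number of inversions is a sum of $n$ independent truncated geometric variables. We write $\mathrm{KL}(W|V\,\|\,\mu)$ for the divergence from $\mu$ of the law of $W$ given $V$, averaged over $V$.

**Lemma 2.** *Let $\pi$ be uniform, let $V$ take at most $M$ values, and let $\sigma$ be a function of $V$ with $\mathbb E\,d_K(\pi,\sigma)\le D$. Then*
$$\mathrm{KL}(\sigma^{-1}\pi\,|\,V\,\|\,\mu_{n,q})\le\lg M-\lg\frac{n!\,q^D}{[n]_q!}.$$
*In particular, $\bar M(D)\ge n!\,q^D/[n]_q!$.*

*Proof.* The divergence equals $-H(\pi\mid V)+\lg[n]_q!+\lg(1/q)\,\mathbb E\,d_K(\pi,\sigma)$, and $H(\pi\mid V)\ge\lg(n!/M)$. The last claim follows because divergence is nonnegative. ∎

The next lemma is a calculation on three items. Its test function is a row of the inverse of the matrix $(q^{d_K(\pi,\sigma)})$ studied by Zagier [11], up to a scalar.

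**Lemma 3.** *Let $\delta_1>\delta_2>0$ and $q_j=\delta_j/(1+\delta_j)$. If $\mu_{3,q_1}$ is a mixture of left translates of $\mu_{3,q_2}$, then $\delta_1/\delta_2>(1+\sqrt5)/2$.*

*Proof.* Write $b=q_2$, $x=q_2/q_1$, and $\kappa=\delta_1/\delta_2$. The metric space $\mathbb S_3$ is a hexagon. Let $\varphi$ take the values
$$1+b^2,\qquad-b,\qquad-b^4,\qquad b^3(1+b^2)$$
at distances $0,1,2,3$ from $[3,2,1]$. The sum $\sum_\pi\varphi(\pi)b^{d_K(\pi,\sigma)}$ equals $(1-b^2)(1-b^6)$ for $\sigma=[3,2,1]$, and is zero for all other $\sigma$. Hence $\varphi$ has nonnegative mean under $\mu_{3,q_1}$, that is,
$$0\le(1+b^2)(1+x^3)-2x-2b^2x^2=(1-x)\bigl[(1+b^2)(1-x^2)-x(1-b^2)\bigr].$$
Thus $1/x-x\ge(1-b^2)/(1+b^2)>1-b$. On the other hand, $x=b+(1-b)/\kappa$, so convexity gives $1/x-x\le(1-b)(\kappa-1/\kappa)$. It follows that $\kappa-1/\kappa>1$. ∎

### B. Small Distortion

When $D=\Theta(n)$, an obstruction on a fixed number of items repeats along the ranking and causes a linear loss.

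**Theorem 4.** *Fix $\delta_1>\delta_2>0$. Let $D_j=\delta_jn+O(1)$ and $q_j=\delta_j/(1+\delta_j)$. Then $(D_1,D_2)$ is refinable if and only if, for every $k$, the law $\mu_{k,q_1}$ is a mixture of left translates of $\mu_{k,q_2}$. In particular, it is not refinable when $\delta_1/\delta_2\le(1+\sqrt5)/2$.*

*Proof.* Since $\lg[n]_{q_j}!=n\lg(1+\delta_j)+O(1)$, equation (2) reads
$$\lg\hat M(D_j)=\lg\frac{n!\,q_j^{D_j}}{[n]_{q_j}!}+o(n).\tag{4}$$

Suppose the mixtures exist. Choose independent $\sigma_1,U,W$ with $\sigma_1$ uniform, $W\sim\mu_{n,q_2}$, and $UW\sim\mu_{n,q_1}$. Put $\sigma_2=\sigma_1U$ and $\pi=\sigma_2W$. With $X=\pi$ and $Y_j=\sigma_j$, we have $p_j=n!\,\mu_{n,q_j}(\sigma_j^{-1}\pi)$. With probability tending to one, $d_K(\pi,\sigma_j)=D_j+o(n)$ for both $j$. In that event $\lg p_j=\lg\hat M(D_j)+o(n)$ by (4). Lemma 1 now gives the required codes.

Conversely, suppose that zero loss is achievable, and fix $k$. Let $\pi$ be uniform. Let $V_j$ be the node at depth $j$ on its path, with label $\sigma_j$. By Lemma 2 and (4),
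$$\mathrm{KL}(\sigma_j^{-1}\pi\,|\,V_j\,\|\,\mu_{n,q_j})=o(n).$$
Cut the list $\pi$ into $\lfloor n/k\rfloor$ windows of $k$ consecutive positions and a remainder. Let $\mathcal S$ record the set of items in each window and the ordered remainder. Let $W_{j,t}\in\mathbb S_k$ be the relative order of the entries of $\sigma_j^{-1}\pi$ in window $t$.

Given $\sigma_j$, the record $\mathcal S$ determines all inversions except those inside a window. Under the Mallows law, the $W_{j,t}$ would therefore be conditionally independent with law $\mu_{k,q_j}$. The divergence from a product law is at least the sum of the marginal divergences. Hence the chain rule gives
$$\sum_t\sum_{j=1}^2\mathrm{KL}(W_{j,t}\,|\,V_j,\mathcal S\,\|\,\mu_{k,q_j})=o(n).$$

Choose $t$ for which both terms are $o(1)$. We have $W_{1,t}=U_tW_{2,t}$, where $U_t$ converts $\sigma_2$-ranks to $\sigma_1$-ranks among the items of the window. The permutation $U_t$ is a function of $(V_2,\mathcal S)$. By Pinsker's inequality, the law of $W_{1,t}$ is within $o(1)$ both of $\mu_{k,q_1}$ and of a mixture of left translates of $\mu_{k,q_2}$. These mixtures form a closed set, so $\mu_{k,q_1}$ is one of them. The last assertion follows from Lemma 3. ∎

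### C. Medium and Large Distortion

For larger distortions we give each item a real score and add noise to the scores. The right noise is the Frank copula. It is the scaling limit of the Mallows law, as shown by Starr [12], and it minimizes information for a given Kendall correlation [13].

For $\beta>0$, its distribution function on $[0,1]^2$ is
$$C_\beta(x,y)=-\frac1\beta\ln\left(1-\frac{(1-e^{-\beta x})(1-e^{-\beta y})}{1-e^{-\beta}}\right).$$
Both marginals are uniform. Put
$$\psi(t)=\ln\frac t{1-e^{-t}},\qquad\Phi(\beta)=\int_0^1\psi(\beta t)\,dt,\qquad\Delta=x+y-2C_\beta(x,y).$$
Here $\Delta$ is the probability that a sample is discordant with the point $(x,y)$, and $|x-y|\le\Delta\le1$. Differentiation shows that the density is
$$c_\beta(x,y)=e^{\psi(\beta)-\beta\Delta}.\tag{5}$$
By the formula for Kendall's correlation of this copula [14], two independent samples are discordant with probability
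$$\lambda(\beta)=\mathbb E\Delta=\frac2\beta\left(1-\frac1\beta\int_0^\beta\frac{t\,dt}{e^t-1}\right)=2\Phi'(\beta).$$
Since $\beta\Phi'=\psi-\Phi$, the mutual information of the two coordinates, in nats, is
$$I(\beta)=\psi-\beta\lambda=\Phi-\tfrac12\beta\lambda=2\Phi-\psi.\tag{6}$$
The function $\psi$ is increasing, so $I'\le\lambda\le\min(1,2/\beta)\le3/(1+\beta)$.

The key fact is that these copulas, unlike the Mallows laws, can always be obtained from one another by adding noise. We deduce it from the classical self-decomposability of the logistic law [15].

**Lemma 5.** *For $0<\beta_1<\dots<\beta_r$, there is a Markov chain $Y_1\to\dots\to Y_r\to X$ in which $(X,Y_j)$ has density $c_{\beta_j}$ for every $j$.*

*Proof.* Let $\beta<\beta'$. It suffices to find a Markov kernel $T$ that preserves the uniform law and satisfies
$$c_\beta(x,y)=\int c_{\beta'}(x,y')\,T(y,dy').\tag{7}$$
As a function of $x$, the density $c_\beta(x,y)$ is proportional to $\operatorname{sech}^2(\beta(x-s)/2)$, where
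$$e^{-\beta s}=\frac{e^{-\beta y}-e^{-\beta}}{1-e^{-\beta y}}.$$
As $y$ runs through $(0,1)$, the point $s$ runs through all of $\mathbb R$. The conditional laws are therefore exactly the translates of a logistic law, conditioned to lie in $[0,1]$.

This logistic law has characteristic function $\prod_{k\ge1}(1+t^2/(\beta k)^2)^{-1}$. With $a=(\beta/\beta')^2$,
$$\frac{1+t^2/(\beta'k)^2}{1+t^2/(\beta k)^2}=a+\frac{1-a}{1+t^2/(\beta k)^2}$$
is a characteristic function, and so is its product over $k$. Hence the logistic density with parameter $\beta$ is a mixture of translates of the one with parameter $\beta'$. Restricting to $[0,1]$ and normalizing gives a kernel satisfying (7).

Let $\nu$ be the image of the uniform law under $T$, minus the uniform law. Integrating (7) over $y$ gives $\int c_{\beta'}(x,y)\,\nu(dy)=0$ for all $x$. Integrating this from $0$ to $x$ gives
$$\int\frac{v\,e^{-\beta'y}}{1-v(1-e^{-\beta'y})}\,\nu(dy)=0,\qquad v=\frac{1-e^{-\beta'x}}{1-e^{-\beta'}}\in[0,1].$$
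Expanding in $v$, we see that $e^{-\beta'y}\nu(dy)$ annihilates all polynomials in $1-e^{-\beta'y}$. By the Weierstrass theorem, $\nu=0$. ∎

**Theorem 6.** *There is an adaptive strategy of yes/no questions with the following property. For every $D\ge2n$ and every $\pi\in\mathbb S_n$, the first*
$$\lg\bar M(D)+O\!\left(\frac{n^2}D+n^{5/6}\log n\right)$$
*answers determine a permutation within Kendall distance $D$ of $\pi$. The strategy does not depend on $D$, and the implied constant is absolute.*

*Proof.* We may assume that $n$ is large. Define $\beta_j$ by $1+\beta_j=(1+n^{-1/6})^j$, and let $r$ be the first index with $\beta_r\ge n$. Then $r=O(n^{1/6}\log n)$. Write $I_j=I(\beta_j)$, with $I_0=0$. Lemma 5, the data processing inequality, and the bound on $I'$ give
$$0\le I_j-I_{j-1}\le3n^{-1/6}.\tag{8}$$

Give each item an independent copy of the chain of Lemma 5. Let $\pi$ list the items in order of their $X$-scores, and let $\sigma_j$ list them in order of their $Y_j$-scores. Then $\pi$ is uniform, $d_K(\pi,\sigma_j)$ counts discordant pairs, and $p_j=\prod_ic_{\beta_j}(X_i,Y_{j,i})$.

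By (5) and $\Delta\ge|x-y|$,
$$\mathbb E\,e^{\beta\Delta/2}\le e^{\psi(\beta)}\iint e^{-\beta|x-y|/2}\,dx\,dy\le(1+\beta)\min(1,4/\beta)\le5.$$
Together with $\Delta\le1$, this yields $\mathbb E\Delta^2=O((1+\beta)^{-2})$. Thus $\ln p_j$ has mean $nI_j$ and variance $O(n)$. The discordance indicators of disjoint pairs are independent, and those of two pairs sharing one item have covariance $\operatorname{Var}\Delta$. Since $\beta_j=O(n)$,
$$\operatorname{Var}d_K(\pi,\sigma_j)\le n^2\lambda(\beta_j)+n^3\,\mathbb E\Delta^2=O\!\left(\frac{n^3}{(1+\beta_j)^2}\right).$$

Set
$$D_j=\frac{n^2\lambda(\beta_j)}2+\frac{n^{5/3}}{1+\beta_j},\qquad N_j=\left\lceil e^{n(I_j-I_{j-1})+2n^{2/3}}\right\rceil.$$
By Chebyshev's inequality, the event $G$ of Lemma 1 fails with probability $O(rn^{-1/3})=o(1)$. The resulting code gives a strategy that reaches distortion $D_j$ after
$$nI_j\lg e+O(n^{5/6}\log n)\tag{9}$$
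questions, for every $j$.

Now let $D\ge2n$. Since $D_r\le2n$, there is a first $j$ with $D_j\le D$. If $j=1$, then (8) and (9) suffice. Otherwise put $\beta=\beta_{j-1}$ and $q=e^{-\beta/n}$. As $\psi$ is increasing and $\psi(t)\le t/2$,
$$\ln\frac{n!}{[n]_q!}=\sum_{i=1}^n\bigl(\psi(\beta i/n)-\psi(\beta/n)\bigr)\ge n\Phi(\beta)-\frac\beta2.$$
Lemma 2, equation (6), and $D<D_{j-1}$ give
$$\ln\bar M(D)\ge n\Phi(\beta)-\frac\beta2-\frac{\beta D_{j-1}}n\ge nI_{j-1}-\frac\beta2-n^{2/3}.$$
Finally, $D<D_{j-1}\le2n^2/\beta$ implies $\beta/2\le n^2/D$. Combining these bounds with (8) and (9) proves the theorem. ∎

Thus any fixed number of distortions with $D_j/n\to\infty$ are refinable. By Theorem 4, the error term cannot be made $o(n)$ throughout a range $D\ge\delta n$ with $\delta$ fixed.

## V. The Chebyshev Metric

We prove lower bounds for sublinear and then for linear distortions. We then construct codes that match the first of these bounds.

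### A. Bounds

In the sublinear case we assume
$$D_2\to\infty,\qquad D_1=o(n),\qquad D_1/D_2\to\kappa\in[1,\infty),\tag{10}$$
and we write
$$m=\lfloor\kappa\rfloor,\qquad\theta_2=\kappa-m,\qquad\theta_1=\frac{(m+1)\theta_2}\kappa.$$

**Lemma 7.** *Assume (10). If $(L_1,L_2)$ is achievable, then there is $s\in[0,1]$ with $L_j\ge\mathrm{kl}(s\|\theta_j)$ for $j=1,2$.*

*Proof.* By (3), we may absorb the factors $1+o(1)$ into the $D_j$, and take the $D_j$ to be integers. If $\theta_2=0$, take $s=0$. Otherwise $\theta_1,\theta_2\in(0,1)$. Put $w=2D_2+1$ and
$$E=\{z\in\mathbb Z:(z+D_1)\bmod w<\theta_2w\}.$$
This set has density $\theta_1+o(1)$ in $[-D_1,D_1]$. It has density $\theta_2+o(1)$ in every set of $w$ consecutive integers.

For each $\pi$, with path $(\sigma_1,\sigma_2)$, count the indices $i$ with $\pi(i)-\sigma_1(i)\in E$. Some value $sn$ of this count is shared by at least $n!/(n+1)$ permutations.

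Fix a node at depth $j$. It determines $\sigma_1$ and $\sigma_j$. For each $i$, it leaves $2D_j+1$ integer candidates for $\pi(i)$, of which a fraction $\theta_j+o(1)$ lie in $\sigma_1(i)+E$. Choose the $sn$ counted indices and apply Brégman's theorem. The number of permutations with count $sn$ whose path passes through the node is at most
$$\binom n{sn}\theta_j^{sn}(1-\theta_j)^{(1-s)n}\left(\frac{2D_j}e\right)^n2^{o(n)}\le\left(\frac{2D_j}e\right)^n2^{-n\,\mathrm{kl}(s\|\theta_j)+o(n)}.$$
Hence $\frac1n\lg M_j\ge\lg\frac n{2D_j}+\mathrm{kl}(s\|\theta_j)-o(1)$ for both $j$. Now use (3) and pass to a limit point of $s$. ∎

For linear distortions, the entries of a typical permutation in a ball are no longer uniform over their allowed ranges. We describe them by doubly stochastic scaling, which was applied to these balls in [8].

**Lemma 8.** *Let $D/n\to\delta\in(0,1)$.*

*(a) Changing $D$ by $o(n)$ changes $\ln B(D)$ by $o(n)$.*

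*(b) Every infinite set of values of $n$ contains a subsequence with the following property. There is a positive continuous function $f$ on $[0,1]$, with $f(1-x)=f(x)$, such that*
$$K(y,x)=f(y)f(x)\,\mathbf 1\{|x-y|\le\delta\}$$
*is a probability density in $x$ for every $y$. Write $K\varphi(y)=\int K(y,x)\varphi(x)\,dx$. For each continuous $\varphi$ and each $\varepsilon>0$ there is $c>0$ such that, for large $n$ in the subsequence, every $\sigma\in\mathbb S_n$, and every $S\subseteq[n]$,*
$$\left|\sum_{i\in S}\Bigl(\varphi\bigl(\tfrac{\pi(i)}n\bigr)-K\varphi\bigl(\tfrac{\sigma(i)}n\bigr)\Bigr)\right|\le\varepsilon n\tag{11}$$
*holds for all but a fraction $e^{-cn}$ of the $\pi$ in the ball of radius $D$ about $\sigma$.*

*Proof.* The function
$$\Psi(t)=\frac1{2n}\sum_{|i-j|\le D}e^{t_i+t_j}-\sum_it_i$$
is strictly convex and coercive, because of its diagonal terms. At its minimizer, the numbers $f_i=e^{t_i}$ satisfy
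$$f_i\sum_{j:|i-j|\le D}f_j=n,\qquad f_{n+1-i}=f_i.\tag{12}$$
For a set $J$ of at most $D+1$ consecutive indices, (12) gives $(\sum_{i\in J}f_i)^2\le n^2$. Hence $\sum_if_i=O(n)$. Three further uses of (12) give, in turn, $f_i=\Omega(1)$, $f_i=O(1)$, and $|1/f_{i+1}-1/f_i|=O(1/n)$. The Arzelà–Ascoli theorem provides the subsequence and a uniform limit $f$. Passing to the limit in (12) gives its stated properties.

The matrix $P_{ij}=f_if_j\mathbf 1\{|i-j|\le D\}/n$ is doubly stochastic, so $\operatorname{per}P\ge e^{-n}$. We also need a standard extension of Brégman's theorem (see [16]). A probability vector with entries at most $1/k$ is a convex combination of uniform vectors on $k$-sets. By multilinearity, a row-stochastic matrix with entries at most $1/k$ has permanent at most $(k!)^{n/k}k^{-n}$. This is $e^{-n+o(n)}$ when $k\to\infty$.

In particular, $\operatorname{per}P=e^{-n+o(n)}$. Since $\operatorname{per}P=B(D)n^{-n}\prod_if_i^2$, we obtain
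$$\ln B(D)=\ln n!+2\min\Psi-n+o(n).$$
The minimizers are uniformly bounded, so changing $D$ by $o(n)$ changes $\min\Psi$ by $o(n)$. This proves (a).

For (b), note that $\prod_iP_{\sigma(i),\pi(i)}$ is constant on the ball and zero outside it. For $|\tau|\le1$ and $i\in S$, multiply each entry $P_{\sigma(i),j}$ by $e^{\tau\varphi(j/n)}$. Normalizing the rows and applying the same permanent bounds gives, for $\pi$ uniform in the ball,
$$\mathbb E\,e^{\tau\sum_{i\in S}\varphi(\pi(i)/n)}\le e^{o(n)}\prod_{i\in S}\sum_jP_{\sigma(i),j}\,e^{\tau\varphi(j/n)}.$$
The logarithm of the $i$th factor is $\tau K\varphi(\sigma(i)/n)+O(\tau^2)+o(1)$, uniformly in $i$. Markov's inequality, with a small constant $\tau$ of each sign, proves (11). ∎

**Lemma 9.** *Let $K_1,K_2$ be kernels as in Lemma 8 for $\delta_1,\delta_2$, where $0<\delta_2<\delta_1<1$. For some $y$, the density $K_1(y,\cdot)$ is not a mixture of the densities $K_2(y',\cdot)$, $y'\in[0,1]$.*

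*Proof.* Suppose that every $K_1(y,\cdot)$ is such a mixture. Write $\delta=\delta_2$. Let $\tilde f$ and $f$ be the functions belonging to $K_1$ and $K_2$, and put $h=\tilde f/f$. Let $F(x)=\int_0^xf$ for $x\in[0,1]$, extended by $0$ on the left and by $F(1)$ on the right. Define $\tilde F$ likewise. Then
$$1/f(x)=F(x+\delta)-F(x-\delta),\tag{13}$$
and similarly for $\tilde f$.

*Step 1: locating $\delta_1$.* Let $\delta_1<t<\min(1,2\delta_1)$. Taking $y=t-\delta_1$, we obtain a finite measure $\nu$ on $[0,1]$ with
$$\nu([x-\delta,x+\delta])=h(x)\mathbf 1\{x\le t\}\qquad\text{for almost all }x\in[0,1].$$
In particular, $\nu$ is supported on $[0,t-\delta]$. Summing over adjacent windows gives
$$\sum_{k\ge0:\ x+2k\delta\le t}h(x+2k\delta)=\nu([0,1])\qquad\text{for almost all }x\in(0,\delta).$$
If $t\bmod2\delta$ lay in $(0,\delta)$, the left side would have a jump. So the whole range of $t$ lies in one interval $[(2\ell-1)\delta,2\ell\delta]$. That interval is shorter than $\delta_1$, which forces $\delta_1>1/2$ and
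$$(2\ell-1)\delta\le\delta_1<1\le2\ell\delta.$$
Moreover, $\sum_{k=0}^{\ell-1}h(x+2k\delta)$ is constant on $[0,\delta]$.

*Step 2: an identity.* Put $\gamma=1-(2\ell-1)\delta$ and $\tilde\gamma=1-\delta_1$, so that $0<\tilde\gamma\le\gamma\le\delta$. By symmetry and the analogue of (13),
$$\tilde F(1)\tilde f(x)=1+\tilde f(x)\tilde F(\tilde\gamma-x)\qquad(0\le x\le\delta_1).$$
Substituting this and telescoping (13), we find for $x\in[0,\delta]$ that
$$\tilde F(1)\sum_{k=0}^{\ell-1}h(x+2k\delta)=F(1)-F(\gamma-x)+h(x)\tilde F(\tilde\gamma-x).$$
The constant value is $F(1)$, as we see at $x=\delta$. Therefore
$$g(x):=f(x)F(\gamma-x)=\tilde f(x)\tilde F(\tilde\gamma-x).\tag{14}$$
Comparing supports gives $\gamma=\tilde\gamma$. Hence $\delta_1=(2\ell-1)\delta$ and $\ell\ge2$.

*Step 3: the contradiction.* Let $N=2\ell$. On $[0,\gamma]$, put $f_j(x)=f(x+(j-1)\delta)$ for $1\le j\le N$, and $f_0=f_{N+1}=0$. Put $u_j=f_jf_{j+1}$ and $w=f_1f_N$. Symmetry gives $f_j(\gamma-x)=f_{N+1-j}(x)$. Differentiating (13), with one-sided derivatives at the endpoints, gives $f_j'=f_j(u_{j-1}-u_j)$. Consequently,
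$$u_1'=-u_1u_2<0,\qquad w'=w(u_{N-1}-u_1),\qquad g'=-u_1g-w.\tag{15}$$

The same calculation applies to $\tilde f$ with $N=2$. There the analogues of $u_1$ and $w$ coincide and equal a constant $u>0$. By (14), $g'=-u(g+1)$, and hence
$$w=u+(u-u_1)g.\tag{16}$$
Since $g(\gamma)=0$, we have $w(\gamma)=u$. Since $w(0)=w(\gamma)$ and $g(0)>0$, we also have $u_1(0)=u$. Thus $u_1(\gamma)<u$, and differentiating (16) gives
$$w'(\gamma)=-u\bigl(u-u_1(\gamma)\bigr)<0.$$
But $u_{N-1}(\gamma)=u_1(0)=u$, so (15) gives $w'(\gamma)=u\bigl(u-u_1(\gamma)\bigr)>0$. ∎

**Theorem 10.** *If $D_j/n\to\delta_j$ with $0<\delta_2<\delta_1<1$, then $(D_1,D_2)$ is not refinable in the Chebyshev metric.*

*Proof.* Suppose that zero loss is achieved with distortions $D_j'=(1+o(1))D_j$. By (1) and Lemma 8(a), $M_jB(D_j')\le n!\,e^{o(n)}$. Pass to a subsequence on which Lemma 8(b) holds for both radii.

The mixtures of the densities $K_2(y',\cdot)$ form a weakly compact convex set of measures. By Lemma 9 and the separation theorem, there are a continuous $\varphi$ and a point $y$ with $K_1\varphi(y)>\max K_2\varphi$. By continuity, $K_1\varphi\ge\max K_2\varphi+\eta$ on an interval $J$ of positive length, for some $\eta>0$.

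For a path $(\sigma_1,\sigma_2)$, let $S=\{i:\sigma_1(i)/n\in J\}$, and take $\varepsilon=\eta|J|/3$. For large $n$, no $\pi$ satisfies (11) for both $(\sigma_1,K_1)$ and $(\sigma_2,K_2)$. Every permutation is therefore exceptional at one of the two nodes of its path. Thus
$$n!\le e^{-cn}\bigl(M_1B(D_1')+M_2B(D_2')\bigr)\le n!\,e^{-cn+o(n)},$$
a contradiction. ∎

### B. Code Construction

The construction in [1] groups the ranks into blocks and reports the block of each item. We use shorter blocks and report a noisy block index at each stage.

Let $(Z,C_1,\dots,C_r)$ be a fixed random integer vector with finitely many values and rational probabilities. Suppose that $|Z-C_j|\le k_j$ always. We may assume that its law is invariant under negation, because multiplying the vector by an independent random sign does not decrease $H(Z\mid C_1,\dots,C_j)$.

**Construction 1.** Let $\ell$ be a common denominator of the probabilities, and let $n=\ell Q$. Divide $[n]$ into $Q$ consecutive blocks of length $\ell$. Let $\rho:\mathbb Z\to[Q]$ be the folding map. It is the identity on $[Q]$, has period $2Q$, and satisfies $\rho(1-v)=\rho(v)$.

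For each $b\in[Q]$ and each value $(z,c_1,\dots,c_r)$, prepare $\ell P(z,c_1,\dots,c_r)$ cards marked $(b,z,c_1,\dots,c_r)$. Deal the $n$ cards uniformly at random to the $n$ items. Choose $\pi$ uniformly among the permutations that send each item into block $\rho(b+z)$. Let $Y_j$ list the pairs $(b,c_j)$ of all items. Let $\sigma_j$ send each item into block $\rho(b+c_j)$, breaking ties by index.

These permutations exist. Indeed, for a symmetric integer variable $Z$ and any $v\in[Q]$,
$$\sum_{b=1}^QP(\rho(b+Z)=v)=\frac12\sum_{b\bmod2Q}P(\rho(b+Z)=v)=1,$$
so each block receives exactly $\ell$ items.

**Lemma 11.** *Let $\ell\to\infty$ through common denominators of the probabilities, with $\ell=o(n)$. There are $r$-stage codes with Chebyshev distortions $(k_j+2)\ell$ and*
$$\tfrac1n\lg M_j\le\lg(n/\ell)-H(Z\mid C_1,\dots,C_j)+o(1).$$

*Proof.* First suppose that $\ell$ divides $n$, and use Construction 1. By symmetry among the items, $\pi$ is uniform. Since $\rho$ is $1$-Lipschitz, $d_C(\pi,\sigma_j)\le(k_j+1)\ell$.

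Let $X$ consist of $\pi$ and the vector $x$ of the unfolded values $b+z$. The vector $x$ is uniform over the rearrangements of a fixed multiset. All but $O(1)$ of the values in this multiset occur exactly $\ell$ times, and none occurs more often. The number of rearrangements is therefore $(n/\ell)^n2^{o(n)}$.

Given $Y_1,\dots,Y_j$, the values $z$ are arranged uniformly within each group of items sharing $(b,c_1,\dots,c_j)$. By Stirling's formula, there are $2^{nH(Z\mid C_1,\dots,C_j)+o(n)}$ such arrangements. Given $x$, the permutation $\pi$ is independent of the $Y_j$. Hence $p_j$ is constant on its support and equals the ratio of the two counts. Apply Lemma 1 with $N_j=\lceil p_j/p_{j-1}\rceil\le2p_j/p_{j-1}$.

For general $n$, take a code of length $\ell\lceil n/\ell\rceil$ and extend $\pi$ by fixed points. Replace each label by the relative order of its first $n$ entries. This moves each entry by less than $\ell$. The extra length costs $O(\ell\lg(n/\ell))=o(n)$ bits. ∎

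**Theorem 12.** *Assume (10). A loss vector $(L_1,L_2)$ is achievable in the Chebyshev metric if and only if, for some $s\in[0,1]$,*
$$L_1\ge\mathrm{kl}(s\|\theta_1)\qquad\text{and}\qquad L_2\ge\mathrm{kl}(s\|\theta_2).$$
*In particular, $(D_1,D_2)$ is refinable if and only if $\kappa$ is an integer.*

*Proof.* Necessity is Lemma 7. For sufficiency we may take $s$ rational, with $s=0$ if $\theta_2=0$. Fix a large integer $k$ and put $a=\lfloor\theta_2k\rfloor$. Divide an interval of $mk+a$ integers into consecutive pieces
$$A_0,\ A_1',\ A_1,\ \dots,\ A_m',\ A_m,\qquad|A_i|=a,\quad|A_i'|=k-a.$$
Let $U$ be uniform on $[0,1)$, and put $I=\lfloor(m+1)U\rfloor$ and $J=\lfloor mU\rfloor+1$. Each index is uniform on its range, and $I\in\{J-1,J\}$. Thus $A_I\cup A_J'$ is an interval of $k$ integers.

Draw $Z$ uniformly from $A_I$ with probability $s$, and uniformly from $A_J'$ otherwise. Let $C_1$ be the midpoint of the whole interval and $C_2$ the midpoint of $A_I\cup A_J'$, both rounded down. As $k\to\infty$,
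$$H(Z\mid C_1)=s\lg\frac{(m+1)a}s+(1-s)\lg\frac{m(k-a)}{1-s}=\lg(\kappa k)-\mathrm{kl}(s\|\theta_1)+o(1),$$
$$H(Z\mid C_1,C_2)=s\lg\frac as+(1-s)\lg\frac{k-a}{1-s}=\lg k-\mathrm{kl}(s\|\theta_2)+o(1).$$
Apply Lemma 11 with $\ell\sim2D_2/k$. The distortions are $(1+O(1/k))D_j$. By (3), letting $k\to\infty$ gives the stated losses.

Both divergences can vanish only if $\theta_1=\theta_2$. Since $\kappa<m+1$, this holds exactly when $\theta_2=0$. ∎

For example, $\kappa=\sqrt2$ gives $\theta_2=\sqrt2-1$ and $\theta_1=1-\theta_2$. One of the two stages must then lose at least $\mathrm{kl}(\frac12\|\sqrt2-1)>0.021$ bits per item. The last theorem shows that such losses need not accumulate over many stages.

**Theorem 13.** *Fix $r$, and let $D_1\ge\dots\ge D_r$ satisfy $D_r\to\infty$, $D_1=o(n)$, and $D_j/D_r\to\kappa_j<\infty$. In the Chebyshev metric, the loss vector with every entry equal to $\lg(2/\sqrt e)<0.279$ is achievable.*

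*Proof.* A *ramp* of length $k$ is a law on $k$ consecutive integers with weights proportional to $1,\dots,k$ or to $k,\dots,1$. Its entropy is $\lg k-\lg(2/\sqrt e)+o(1)$ as $k\to\infty$. The identity
$$(1,2,\dots,k)=\frac k{k-1}(0,1,\dots,k-1)+\frac1{k-1}(k-1,\dots,1,0)$$
shows that a ramp of length $k$ is a rational mixture of two ramps of length $k-1$.

Fix a large $k$. Start from a ramp of length $\lfloor\kappa_1k\rfloor$, and repeatedly choose a component of this mixture until the length is $k$. Draw $Z$ from the final ramp. Given the choices up to any step, $Z$ has the law of the current ramp. Let $C_j$ be the rounded midpoint of the ramp of length $\lfloor\kappa_jk\rfloor$. Then $|Z-C_j|\le\kappa_jk/2$ and
$$H(Z\mid C_1,\dots,C_j)\ge\lg(\kappa_jk)-\lg(2/\sqrt e)-o(1).$$
Apply Lemma 11 with $\ell\sim2D_r/k$, use (3), and let $k\to\infty$. ∎
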